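# A Dimension-Count Proof of the Boyd–Yang Vertex Test for Well-Posed Feedback Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd and Yang showed that a well-posed feedback system with $m$ independent scalar sector bounded nonlinearities has a quadratic Lyapunov function exactly when $2^m$ extreme linear systems have one in common. We deduce this from the fact that $m-1$ homogeneous linear equations in $m$ unknowns have a nonzero solution. The proof uses no determinants, no monotonicity of linear fractional functions, and no induction on the number of nonlinearities. The same lemma proves their hybrid theorem, which allows additional nonexpansive dynamic blocks, provided the Cayley transforms in its statement exist.

## 1 Notation and preliminaries

All matrices are real, $\|\cdot\|$ is the Euclidean norm, and $\oplus$ forms block diagonal matrices. We say a number lies *between* $a$ and $b$ if it belongs to the closed interval with these endpoints, taken in either order.

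We study the feedback system

$$\dot x = Ax+Bu,\qquad y=Cx+Du, \tag{1}$$

$$u_i(t)=f_i(y_i(t),t),\qquad i=1,\ldots,m, \tag{2}$$

with $x(t)\in\mathbb R^n$ and $u(t),y(t)\in\mathbb R^m$. Trajectories $x$ are locally absolutely continuous, and the equations hold almost everywhere. Each $f_i$ is in a given finite *sector* $[\alpha_i,\beta_i]$, that is, $f_i(a,t)$ lies between $\alpha_i a$ and $\beta_i a$. For $a\ne0$ this is the usual condition $\alpha_ia^2\le af_i(a,t)\le\beta_ia^2$. For $a=0$ it is the convention $f_i(0,t)=0$, which is implicit in [BY89, eq. (38)].

Let
$$\mathcal K=\{\,k_1\oplus\cdots\oplus k_m \mid \alpha_i\le k_i\le\beta_i\,\}.$$
A *vertex* is a $K\in\mathcal K$ with $k_i\in\{\alpha_i,\beta_i\}$ for every $i$. As in [BY89, eq. (40)], the system is *well posed* if

$$I-DK\ \text{ is invertible for every } K\in\mathcal K. \tag{3}$$

In that case the feedback $u=Ky$ turns (1) into $\dot x=A_Kx$, where
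$$A_K=A+BK(I-DK)^{-1}C.$$
We do not assume that (1) is controllable or observable.

## 2 Simultaneous Lyapunov functions

**Definition 1** *Let $V(x)=x^TPx$, with $P=P^T>0$. We say $V$* establishes absolute stability *if it is nonincreasing along every trajectory of (1-2), for every choice of the $f_i$ in their sectors. We say $V$ is a* simultaneous Lyapunov function *for a set of matrices if $M^TP+PM\le0$ for every $M$ in the set.*

Our subject is the main result of Boyd and Yang [BY89, theorem 5.2]: under (3), a function of the first kind exists if and only if the matrices $A_K$, with $K$ a vertex, have a function of the second kind. We also prove the hybrid extension singled out in their conclusion [BY89, theorem 6.1], whose proof they leave to the reader. Their frequency domain theorems, which rest on the Kalman–Yakubovich–Popov lemma, are neither used nor reproved here.

When $D=0$ the matrix $A_K$ is affine in $K$ and the result is immediate. Boyd and Yang trace this case to Horisberger and Belanger [HB76], Kamenetskii [Kam83], and Pyatnitskii and Skorodinskii [PS83]. For general $D$ they use determinants to show that $x^TPA_Kx$ is linear fractional in each gain, and then move the gains to their endpoints one at a time. The same multi-affine structure underlies the mapping theorem of Zadeh and Desoer [ZD63] and the vertex test of Garofalo, Celentano, and Glielmo [GCG93].

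We instead freeze the state and maximize over the input $u$. The ideas involved have been used elsewhere. Eliminating uncertain coefficients in favor of inequalities on the solution goes back to Oettli and Prager [OP64], and Rohn [Roh89] determined the convex hull of the solution set of a regular interval system. Angeris, Vučković, and Boyd [AVB20] eliminate diagonal design parameters in this way, fix a sign pattern to obtain a convex program, and show that extreme parameter values are optimal in many cases.

The closest argument we know is that of Dadashi et al. [DAL+19] for discounted Markov decision processes. They observe that fixing a policy at all states but one confines the value function to a line, and that boundary value functions come from partly deterministic policies. Their convex hull theorem is obtained by monotonicity along such lines and recursion over the states. Finally, the two-sided perturbation used below is the standard way to recognize extreme points in linear programming. Choosing a maximizer of greatest norm is a familiar finite dimensional proof of Bauer's maximum principle [Bau58].

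Our contribution is to combine these devices into a proof of the Boyd–Yang theorems that never examines how the closed loop depends on an individual gain. None of the results just cited is assumed.

In §3 we prove the main theorem. In §4 we compare the proof with the determinant argument and prove the hybrid theorem. In §5 two examples show the role of the hypotheses.

## 3 The absolute stability problem

### 3.1 Extreme inputs

For $c\in\mathbb R^m$ let
$$\mathcal U(c)=\{\,u \mid u=K(c+Du)\ \text{ for some } K\in\mathcal K\,\}.$$
Thus $u\in\mathcal U(c)$ means that each $u_i$ lies between $\alpha_iy_i$ and $\beta_iy_i$, where $y=c+Du$. This set need not be convex.

**Lemma 3.1** *Suppose (3) holds, and let $g:\mathbb R^m\to\mathbb R$ be continuous and convex. Then $g$ attains its maximum over $\mathcal U(c)$ at a point satisfying $u=K(c+Du)$ for some vertex $K$.*

**Proof**

The set $\mathcal U(c)$ is compact, being the image of $\mathcal K$ under the continuous map $K\mapsto K(I-DK)^{-1}c$. Among the maximizers of $g$ on this set, choose $u$ of greatest norm. Write $y=c+Du$ and $u=Ky$, with $K\in\mathcal K$. If every $u_i$ equals $\alpha_iy_i$ or $\beta_iy_i$, we can take $K$ to be a vertex.

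Suppose instead that some $u_i$ lies strictly between $\alpha_iy_i$ and $\beta_iy_i$. The $m-1$ equations

$$v_j=k_j(Dv)_j,\qquad j\ne i, \tag{4}$$

have a nonzero solution $v\in\mathbb R^m$. Replacing $(u,y)$ by $(u\pm v,\;y\pm Dv)$ preserves $u_j=k_jy_j$ for $j\neq i$. If $v$ is scaled to be small, it also preserves the strict inequalities in channel $i$. Hence $u\pm v\in\mathcal U(c)$.

Since $g(u+v)+g(u-v)\ge2g(u)$, both points are maximizers. Since $\|u+v\|^2+\|u-v\|^2>2\|u\|^2$, one of them has greater norm than $u$, a contradiction. ■

### 3.2 The vertex test

**Theorem 3.2** (Boyd and Yang) *Suppose (3) holds. A positive definite quadratic function $V(x)=x^TPx$ establishes absolute stability of (1-2) if and only if*

$$A_K^TP+PA_K\le0\qquad\text{for every vertex } K. \tag{5}$$

*In particular, such a $V$ exists if and only if the $2^m$ vertex matrices have a simultaneous Lyapunov function.*

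**Proof**

First let $V$ establish absolute stability, and let $K$ be a vertex. The feedback $u=Ky$ obeys the sector conditions, so $V$ is nonincreasing along every solution of $\dot x=A_Kx$. Differentiating at $t=0$ gives (5).

Conversely, assume (5). Fix $x$, and apply lemma 3.1 with $c=Cx$ to the affine function $g(u)=2x^TP(Ax+Bu)$. For some vertex $K$,
$$\max_{u\in\mathcal U(Cx)}2x^TP(Ax+Bu)=2x^TPA_Kx\le0 .$$
Every trajectory of (1-2) has $u(t)\in\mathcal U(Cx(t))$ almost everywhere. Therefore $\frac{d}{dt}V(x(t))\le0$ almost everywhere, and $V(x(t))$ is nonincreasing. ■

**Remark**

Boyd and Yang also state, without a detailed proof, that under (3) every $A_K$ lies in the convex hull of the vertex matrices [BY89, eq. (47)]. We do not need this fact, but the same count proves it.

The matrices $G=K(I-DK)^{-1}$, $K\in\mathcal K$, form a compact set $\mathcal G$, described by the equations $G=KY$, $Y=I+DG$. Given a linear functional, choose a maximizer $G\in\mathcal G$ of greatest Frobenius norm. Suppose $\alpha_i<k_i<\beta_i$. Take a small nonzero solution $v$ of (4), and let $\rho$ be row $i$ of the invertible matrix $Y$, so that $v\rho\ne0$.

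The matrices $G\pm v\rho$ satisfy the equations for $\mathcal G$ with the gains $k_j$, $j\ne i$, unchanged and with $k_i$ replaced by $(k_i\pm v_i)/(1\pm(Dv)_i)$. Both therefore lie in $\mathcal G$, which gives the same contradiction as before. So every linear functional is maximized over $\mathcal G$ at the image of a vertex. By separation, $\mathcal G$ lies in the convex hull of these images, and the claim follows from $A_K=A+BGC$.

## 4 Comparison and the hybrid theorem

### 4.1 The determinant argument

The most economical form of the earlier argument that we know starts from Schur's formula,
$$\det\begin{bmatrix}I-DK&Cx\\-x^TPBK&x^TPAx\end{bmatrix}=\det(I-DK)\;x^TPA_Kx .$$
Multilinearity of the determinant shows that the left side is affine in each $k_i$. Connectedness of $\mathcal K$ shows that $\det(I-DK)$ has constant sign. An induction over the gains shows that a function affine in each variable attains its extrema at vertices. Together these facts give theorem 3.2.

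In this compressed form the determinant argument is also short, and the saving in §3 lies in what has to be known or computed. The determinant identity, multilinearity, the sign of the denominator, and the induction are all absent. They are replaced by one extremal choice and the count (4). Wellposedness enters lemma 3.1 only to make $\mathcal U(c)$ nonempty and compact.

There is a second saving. The identity above treats functions affine in $u$, whereas the hybrid theorem involves a quadratic function of $u$, so the determinant argument needs a further reduction. Lemma 3.1 applies to that function directly.

### 4.2 Nonexpansive blocks

We now take every sector to be $[-1,1]$ and add a second group of channels:

$$\begin{aligned}\dot x&=Ax+B_1u+B_2w,\\ y&=C_1x+D_{11}u+D_{12}w,\\ z&=C_2x+D_{21}u+D_{22}w.\end{aligned} \tag{6}$$

The signals $w$ and $z$ are split into blocks $w_j,z_j\in\mathbb R^{d_j}$, $j=1,\ldots,r$. The feedback consists of (2) together with $w_j=\Delta_j(z_j)$, where each $\Delta_j$ is a causal nonexpansive operator. Thus

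$$|u_i|\le|y_i|\ \text{ almost everywhere},\qquad \int_0^T\|w_j\|^2dt\le\int_0^T\|z_j\|^2dt\quad\text{for all } T\ge0. \tag{7}$$

This covers the class in [BY89, §6], where the whole block structured operator is assumed nonexpansive. Setting its other inputs to zero shows that each block is nonexpansive. For a memoryless block, setting $y_i$ to zero outside the set of times where $|u_i|>|y_i|$ then shows that this set has measure zero.

Assume that $I-D_{11}K$ is invertible for all $K\in\mathcal K$. The feedback $u=Ky$ gives a linear system from $w$ to $z$, with matrices
$$\begin{bmatrix}A_K&B_K\\C_K&D_K\end{bmatrix}=\begin{bmatrix}A&B_2\\C_2&D_{22}\end{bmatrix}+\begin{bmatrix}B_1\\D_{21}\end{bmatrix}K(I-D_{11}K)^{-1}\begin{bmatrix}C_1&D_{12}\end{bmatrix}.$$
When $R_K=(I+D_K)^{-1}$ exists, the Cayley transformed matrix of [BY89, eq. (55)] is
$$M_K=\begin{bmatrix}A_K-B_KR_KC_K&B_KR_K\\2R_KC_K&I-2R_K\end{bmatrix},$$
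where we have used $-(I-D_K)R_K=I-2R_K$.

For $\Lambda=\bigoplus_{j=1}^r\lambda_jI_{d_j}$, consider the condition

$$2x^TP(Ax+B_1u+B_2w)+z^T\Lambda z-w^T\Lambda w\le0\quad\text{whenever } |u_i|\le|y_i|,\ i=1,\ldots,m. \tag{8}$$

Here $x,u,w$ range over vectors, and $y,z$ are given by (6). This is condition (52) of [BY89], which is stated there along solutions. The two forms agree because every triple allowed in (8) is the initial value of a smooth solution of (6), with $w$ constant and $u=Ky$ for a constant $K\in\mathcal K$.

**Theorem 4.1** (Boyd and Yang) *Suppose $I-D_{11}K$ is invertible for all $K\in\mathcal K$, and $I+D_K$ is invertible for every vertex $K$. Then (8) holds for some $P=P^T>0$ and positive $\lambda_1,\ldots,\lambda_r$ if and only if there is a symmetric positive definite $Q\in\mathbb R^{n\times n}\oplus\bigoplus_{j=1}^r\mathbb RI_{d_j}$ with*

$$M_K^TQ+QM_K\le0\qquad\text{for every vertex } K. \tag{9}$$

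*When these conditions hold, $x$ is bounded for $t\geq 0$ along every solution of (6) satisfying (7).*

**Proof**

The matrices $Q$ in question are exactly those of the form $P\oplus\frac12\Lambda$, with $P=P^T>0$ and all $\lambda_j>0$. We show that (8) and (9) are equivalent for each such pair $P,\Lambda$.

For fixed $x$ and $w$, the left side of (8) is a convex function of $u$, since $z$ is affine in $u$ and $\Lambda>0$. Apply lemma 3.1 with $D=D_{11}$ and $c=C_1x+D_{12}w$. It shows that (8) holds if and only if, for every vertex $K$ and all $x,w$,

$$2x^TP(A_Kx+B_Kw)+z^T\Lambda z-w^T\Lambda w\le0,\qquad z=C_Kx+D_Kw. \tag{10}$$

Put $p=z+w$. Then $w=R_K(p-C_Kx)$, so $(x,w)\mapsto\xi=(x,p)$ is a linear bijection, and
$$M_K\xi=\begin{bmatrix}A_Kx+B_Kw\\ z-w\end{bmatrix}.$$
Since $(z+w)^T\Lambda(z-w)=z^T\Lambda z-w^T\Lambda w$, the left side of (10) equals $2\xi^TQM_K\xi$. Thus (10) is equivalent to (9).

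For the last assertion, integrate (8) along a solution and use (7). With $V(x)=x^TPx$,
$$V(x(T))\le V(x(0))+\sum_{j=1}^r\lambda_j\int_0^T\left(\|w_j\|^2-\|z_j\|^2\right)dt\le V(x(0)).$$
As $P>0$, the state is bounded. ■

## 5 Two examples

First take $n=1$, $m=2$, both sectors $[-1,1]$, and
$$\dot x=ax-u_2,\qquad y_1=x,\qquad y_2=u_1 .$$
This system is well posed, with $A_K=a-k_1k_2$. At $x=1$ the admissible inputs form the nonconvex set $|u_2|\le|u_1|\le1$, which consists of two triangles meeting at the origin. Its four outer corners come from the four vertices of $\mathcal K$, as lemma 3.1 requires. Theorem 3.2 gives the condition $a\le-1$.

The gains must be free to vary independently. If we impose $k_1=k_2=k$ and take $a=\frac12$, then $A_K=-\frac12$ at both extremes $k=\pm1$, but $A_K=\frac12$ at $k=0$. The perturbation (4), which changes one gain only, is then unavailable.

Next take $n=m=1$, $A=-1$, $B=C=D=1$, and the sector $[0,2]$. Then $A_K=-1+k/(1-k)$ equals $-1$ and $-3$ at the vertices, but equals $2$ at $k=\frac34$. So (3) cannot be weakened to invertibility at the vertices. Here $\mathcal U(1)=(-\infty,-2]\cup[0,\infty)$, and the maximum sought in lemma 3.1 need not exist.

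## 6 Conclusion

In a well-posed loop with independent scalar sector constraints, an input with one slack constraint is the midpoint of two other admissible inputs. A convex function of the input therefore attains its maximum at a point where all the constraints are tight. Applied to $\dot V$, this gives the main theorem of Boyd and Yang. Applied to $\dot V+z^T\Lambda z-w^T\Lambda w$, it gives their hybrid theorem, with the Cayley transforms required to exist only at the vertices.
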